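\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\dd}{\mathrm{d}}

\title{A fixed-time stable dynamical model for EVLCPs\\ under a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} An inverse-free dynamical model is constructed for the extended vertical linear complementarity problem (EVLCP) and for generalized absolute value equations with nested absolute values. Wei, Lin, Chen, Yu and Han obtained fixed-time stability for these problems under a norm condition which is stronger than unique solvability. The present model needs only the row $\cW_0$- and $\cR_0$-properties. These cover all matrices for which the problem is uniquely solvable for every choice of the constant vectors, and they also allow nonconvex solution sets. The settling time is computed exactly, and its supremum does not depend on the problem data. The hypothesis cannot be weakened: if it fails, then for some constant vectors no continuous autonomous system on $\R^n$ solves the problem, even asymptotically. Under the earlier norm condition, and with the same speed as the earlier model at every point, we also obtain a strictly smaller settling-time bound. The main tool is a new merit function satisfying a global gradient inequality.
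\end{quote}

\section{Introduction}
Given $A_0,\ldots,A_s\in\R^{n\times n}$ and $q_0,\ldots,q_s\in\R^n$ with $s\ge1$, the extended vertical linear complementarity problem (EVLCP) \cite{gosz1994,szgo1995} asks for an $x\in\R^n$ with
\begin{equation}\label{eq:evlcp}
\min\{A_0x+q_0,\ A_1x+q_1,\ \ldots,\ A_sx+q_s\}=0,
\end{equation}
the minimum being taken in each component. The choice $A_0=I$, $q_0=0$ gives the vertical problem of Cottle and Dantzig \cite{coda1970}, and the further choice $s=1$ gives the linear complementarity problem (LCP) \cite{cops1992}. Problems of this form arise in piecewise linear networks \cite{fuku1972} and in singular control \cite{sun1987}.

The solvability of \eqref{eq:evlcp} has been studied in depth. There is a unique solution for all $q_0,\ldots,q_s$ exactly when the matrices have the row $\cW$-property \cite{gosz1994}, and error bounds under this property are given in \cite{zhcx2009}. Iterative solvers include smoothing Newton and continuation methods \cite{qili1999,peli1999}, which solve a linear system in each step, and modulus-based methods \cite{mezz2022,hevo2022}.

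Less is known about continuous-time models. The neural network of Hou, Zhang and Qiu \cite{hozq2022} works with a smooth approximation and is asymptotically or exponentially stable. Fixed-time stability \cite{poly2012} asks for more: the solution must be reached within a time that is bounded over all initial points. Wei et al.\ \cite{wlcyh2025} achieved this by rewriting \eqref{eq:evlcp} as a new generalized absolute value equation (NGAVE)
\begin{equation}\label{eq:ngave}
\varphi_s(x)=B_0x+b_0+\phi_1(x)+\cdots+\phi_s(x)=0.
\end{equation}
Here $\phi_1$ is the absolute value of an affine map, and $\phi_i$ is the absolute value of the sum of an affine map and of terms of the types $\phi_1,\ldots,\phi_{i-1}$, each with its own data. We number the $m=2^s-1$ inner affine maps as $B_jx+b_j$, $j=1,\ldots,m$. For instance,
$$
\varphi_2(x)=B_0x+b_0+|B_1x+b_1|+\big|B_2x+b_2+|B_3x+b_3|\big|.
$$
Fix $\gamma,\rho_1,\rho_2>0$ and $0<\lambda_1<1<\lambda_2$, and put
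\begin{equation}\label{eq:omega}
\omega(u)=\rho_1u^{\lambda_1}+\rho_2u^{\lambda_2}\qquad(u\ge0).
\end{equation}
The model of \cite{wlcyh2025} moves in the direction $-B_0^\top\varphi_s(x)$ with speed $\omega(\gamma\|B_0^\top\varphi_s(x)\|)$. Its main result \cite[Theorem 7]{wlcyh2025} says that if
\begin{equation}\label{eq:old}
\delta:=\sigma_{\min}(B_0)-\sum_{j=1}^m\|B_j\|>0,
\end{equation}
then the solution is globally fixed-time stable, with settling time at most
\begin{equation}\label{eq:told}
T_{\rm W}=\frac{2^{(3-\lambda_1)/2}\|B_0\|^{1-\lambda_1}}{(1-\lambda_1)\rho_1\gamma^{\lambda_1}\delta^{1+\lambda_1}}
+\frac{2^{(1+\lambda_2)/2}}{(\lambda_2-1)\rho_2\gamma^{\lambda_2}\delta^{2\lambda_2}}.
\end{equation}

To our knowledge, no weaker hypothesis has since been obtained for these two problems. Li et al.\ \cite{lcych2025} treat $Ax-B|x|=c$ under the analogous condition $\sigma_{\min}(A)>\|B\|$. Wu et al.\ \cite{wasb2025} obtain data-independent settling times for convex programs through a monotone complementarity problem. Without monotonicity, Garg and Panagou \cite{gapa2021} assume a Polyak--\L{}ojasiewicz inequality, and Arefizadeh, Garg and Nedi\'c \cite[Theorem 3]{agn2026} assume a continuously differentiable equation with a uniform spectral bound on its Jacobian. Equations \eqref{eq:evlcp} and \eqref{eq:ngave} are in general neither monotone nor differentiable. Moreover, without \eqref{eq:old} the model of \cite{wlcyh2025} can be repelled by a unique solution (Example~\ref{ex:1}). This raises the question of which matrices admit a fixed-time stable model at all.

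We answer this question for both problems.
\begin{itemize}
\item Under the row $\cW_0$- and $\cR_0$-properties, an inverse-free model reaches a solution from every initial point, before a time which depends only on $\rho_1,\rho_2,\lambda_1,\lambda_2$ (Theorem~\ref{thm:main}). For the LCP the hypothesis says that the matrix is a $P_0$- and $R_0$-matrix. For EVLCP the model is given in closed form.
\item These two properties are necessary for the existence, for all constant vectors, of any continuous autonomous system on $\R^n$ that solves the problem (Theorem~\ref{thm:converse}).
\item Settling times can always be shortened by raising the speed, so we also compare at equal speed. Under \eqref{eq:old}, our bound is then smaller than $\delta\,T_{\rm W}/\sigma_{\min}(B_0)$. It has the sharp order $\delta^{-1}$ in place of $\delta^{-2\lambda_2}$ (Theorem~\ref{thm:speed}).
\end{itemize}

Several ideas are borrowed. Gradient networks for complementarity problems based on the Fischer--Burmeister function appear in \cite{lqq2001,ckp2010}, and the use of a $P_0$-condition to exclude spurious stationary points is from \cite{faso1997}. Rescaling a gradient flow to obtain finite or fixed settling times is standard \cite{robe2020,gapa2021}. The implicit definition in Lemma~\ref{lem:ngave} follows Lieberman's regularized distance \cite{lieb1985}, and degree arguments for connected LCP solution sets are used in \cite{jogo1998}. The new ingredients are the residuals of Lemmas~\ref{lem:min} and~\ref{lem:ngave} and the global gradient inequality of Theorem~\ref{thm:pl}, which holds although the Jacobians may be arbitrarily close to singular.

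Section~\ref{sec:pre} collects auxiliary facts. Section~\ref{sec:dm} constructs the model and proves the theorems. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:con} concludes.

\textbf{Notations.} The Euclidean and spectral norms are written $\|\cdot\|$, the maximum norm $\|\cdot\|_\infty$, and the least singular value $\sigma_{\min}$. Absolute values and inequalities of vectors are componentwise. The $k$-th component of $x\in\R^n$ is $x_{(k)}$. Vectors $z\in\R^{m+1}$ have components $z_0,\ldots,z_m$, the unit vectors of that space are $e_0,\ldots,e_m$, and $z_-=\max\{-z,0\}$. A map $h$ is positively homogeneous if $h(tz)=th(z)$ for $t\ge0$.

\section{Preliminaries}\label{sec:pre}
Let $X:\R^n\to\R^n$, and write $x(t;x_0)$ for a solution of
\begin{equation}\label{eq:de}
\frac{\dd x}{\dd t}=X(x),\qquad x(0)=x_0.
\end{equation}

\begin{definition}\label{def:solve}
System \eqref{eq:de} \emph{solves} a problem with solution set $S\subseteq\R^n$ if
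\begin{enumerate}
\item[(i)] $X$ is continuous, and for each $x_0$ there is a unique solution on $[0,\infty)$;
\item[(ii)] the equilibrium points are exactly the points of $S$, and each is Lyapunov stable;
\item[(iii)] each trajectory converges to a point of $S$.
\end{enumerate}
It solves the problem \emph{in fixed time} if, in addition, the settling time $T(x_0)=\inf\{t\ge0:x(t;x_0)\in S\}$ is bounded on $\R^n$.
\end{definition}

For $S=\{x_*\}$ these notions are global asymptotic stability and global fixed-time stability of $x_*$. For general $S$ the first is global semistability, and the next lemma is a familiar consequence of it; compare \cite{bhbe2003}.

\begin{lemma}\label{lem:retract}
If some system solves a problem, then its solution set $S$ is nonempty and contractible.
\end{lemma}
\begin{proof}
Let $\Pi(x_0)=\lim_{t\to\infty}x(t;x_0)$. Fix $x_0$ and $\epsilon>0$. By stability there is an open ball about $\Pi(x_0)$ from which trajectories stay within $\epsilon$ of $\Pi(x_0)$. Choose $t$ such that $x(t;x_0)$ lies in this ball. Continuity of $X$ and uniqueness of solutions give continuous dependence on the initial point \cite[Chapter II, Theorem 3.2]{hart1964}. So $x(t;y_0)$ lies in the ball for all $y_0$ near $x_0$, and then $\|\Pi(y_0)-\Pi(x_0)\|\le\epsilon$. Thus $\Pi$ is a continuous retraction of $\R^n$ onto $S$.
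\end{proof}

\begin{lemma}[compare \cite{aldana2019}]\label{lem:int}
With $\alpha=(1-\lambda_1)/(\lambda_2-\lambda_1)$ we have
\begin{equation}\label{eq:tmax}
T_{\max}:=\int_0^\infty\frac{\dd u}{\omega(u)}=\frac{\pi}{(\lambda_2-\lambda_1)\,\rho_1^{1-\alpha}\rho_2^{\alpha}\,\sin(\pi\alpha)}.
\end{equation}
Moreover, for every $u_0>0$,
\begin{equation}\label{eq:split}
\frac{T_{\max}}{u_0}<\frac{1}{(1-\lambda_1)\rho_1u_0^{\lambda_1}}+\frac{1}{(\lambda_2-1)\rho_2u_0^{\lambda_2}}.
\end{equation}
\end{lemma}
\begin{proof}
The substitution $y=(\rho_2/\rho_1)u^{\lambda_2-\lambda_1}$ reduces \eqref{eq:tmax} to $\int_0^\infty y^{\alpha-1}(1+y)^{-1}\dd y=\pi/\sin(\pi\alpha)$. For \eqref{eq:split}, keep only the first term of $\omega$ on $(0,u_0)$ and only the second on $(u_0,\infty)$.
\end{proof}

The following classical facts are needed only for Theorem~\ref{thm:converse}. A compact polyhedron is a finite union of convex polytopes, and homology has rational coefficients.

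\begin{lemma}\label{lem:top}
\begin{enumerate}
\item[(i)] (Hoffman \cite{hoff1952}.) For each matrix $C$ there is a constant $\Gamma$ such that every nonempty set $\{x:Cx\le b\}$ contains a point with $\|x\|_\infty\le\Gamma\|b\|_\infty$.
\item[(ii)] (Nerve theorem; see \cite{bkrr2023}.) The union of finitely many closed convex polyhedra in $\R^n$ is homotopy equivalent to their nerve, the simplicial complex of the subfamilies with nonempty intersection.
\item[(iii)] (Vietoris--Begle \cite{begl1950}.) A continuous surjection between compact polyhedra whose fibres are contractible compact polyhedra induces isomorphisms in homology.
\item[(iv)] (\cite[Proposition 3.29]{hatc2002}.) If $N\ge2$, every proper open subset of the sphere of dimension $N-1$ has $H_{N-1}=0$.
\end{enumerate}
\end{lemma}

\section{The fixed-time stable dynamical model for EVLCP and NGAVE}\label{sec:dm}
We first put the two problems into one form. Let $f:\R^{m+1}\to\R$, let $A_0,\ldots,A_m\in\R^{n\times n}$, and let $q=(q_0,\ldots,q_m)\in\R^{n(m+1)}$. Let $G_k\in\R^{(m+1)\times n}$ consist of the $k$-th rows of $A_0,\ldots,A_m$, and let $q^k\in\R^{m+1}$ consist of the $k$-th components of $q_0,\ldots,q_m$. Consider
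\begin{equation}\label{eq:F}
F_q(x):=\big(f(G_1x+q^1),\ldots,f(G_nx+q^n)\big)^\top=0,
\end{equation}
and denote its solution set by $S(q)$.

EVLCP \eqref{eq:evlcp} is the case $m=s$, $f(z)=\min_jz_j$. For NGAVE \eqref{eq:ngave}, take $A_j=B_j$ and $q_j=b_j$. Write $\pa(i)=j$ if the innermost absolute value enclosing $B_ix+b_i$ is added to $B_jx+b_j$. This makes $\{0,\ldots,m\}$ a tree with root $0$, and
\begin{equation}\label{eq:tree}
f(z)=h_0,\qquad\text{where}\quad h_j=z_j+\sum_{i:\,\pa(i)=j}|h_i|\quad(j=0,\ldots,m).
\end{equation}
From now on $f$ is one of these two functions. Both are Lipschitz continuous and have the following properties.
\begin{enumerate}
\item[(F1)] There are a finite set $\cE\subset\R^{m+1}$ and polyhedral cones $P_w$ ($w\in\cE$) with nonempty interiors, covering $\R^{m+1}$, such that $f(z)=w^\top z$ on $P_w$.
\item[(F2)] There is a vector $e$ with $f(z+te)=f(z)+t$ for all $z$ and all $t\in\R$.
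\end{enumerate}
For EVLCP, $\cE=\{e_0,\ldots,e_s\}$ and $e=e_0+\cdots+e_s$. For NGAVE, $\cE=\{1\}\times\{-1,1\}^m$ and $e=e_0$. Indeed, the rule
\begin{equation}\label{eq:weps}
w_0=1,\qquad w_i=\varepsilon_iw_{\pa(i)}\quad(i\ge1)
\end{equation}
is a bijection from the sign vectors $\varepsilon\in\{-1,1\}^m$ onto $\cE$. We have $f(z)=w^\top z$ on $P_w=\{z:\varepsilon_ih_i\ge0\text{ for }i\ge1\}$. This set is the image of $\{h\in\R^{m+1}:\varepsilon_ih_i\ge0\text{ for }i\ge1\}$ under the invertible linear map $z_j=h_j-\sum_{\pa(i)=j}\varepsilon_ih_i$.

Let $K$ be the convex hull of $\cE$. For $w^1,\ldots,w^n\in K$, let $J(w^1,\ldots,w^n)$ be the matrix with $k$-th row $(w^k)^\top G_k$, and put
$$
\mu=\min\{\sigma_{\min}(J(w^1,\ldots,w^n)):w^1,\ldots,w^n\in K\}.
$$
We call $J(w^1,\ldots,w^n)$ a \emph{representative} if all $w^k$ lie in $\cE$.

\begin{definition}\label{def:W}
The matrices $A_0,\ldots,A_m$ have
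\begin{enumerate}
\item[(i)] the \emph{row $\cW$-property} if the determinants of the representatives are all positive or all negative;
\item[(ii)] the \emph{row $\cW_0$-property} if these determinants are all nonnegative or all nonpositive, and not all zero;
\item[(iii)] the \emph{$\cR_0$-property} if $S(0)=\{0\}$.
\end{enumerate}
\end{definition}
For EVLCP these are the usual notions \cite{gosz1994,szgo1995}. For NGAVE the matrices $J(w^1,\ldots,w^n)$ are the matrices $B_0+\sum_{j\ge1}D_jB_j$, where the $D_j$ are diagonal with diagonal entries in $[-1,1]$. In particular,
\begin{equation}\label{eq:mudelta}
\delta\le\mu\le\sigma_{\min}(B_0).
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Under the row $\cW_0$-property, $J(w^1,\ldots,w^n)$ is nonsingular whenever each $w^k$ is a convex combination of all elements of $\cE$ with positive coefficients.
\item[(ii)] Under the $\cR_0$-property, there are $\beta_1,\beta_2>0$ with $\|F_q(x)\|\ge\beta_1\|x\|-\beta_2\|q\|$ for all $x$ and $q$.
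\item[(iii)] The row $\cW$-property holds if and only if $\mu>0$. In that case $\|F_q(x)-F_q(y)\|\ge\mu\|x-y\|$ for all $x,y,q$, and the row $\cW_0$- and $\cR_0$-properties hold.
\end{enumerate}
\end{lemma}
\begin{proof}
The determinant is linear in each row. Hence $\det J(w^1,\ldots,w^n)$ is a convex combination of the determinants of all representatives, and in (i) all its coefficients are positive. This proves (i). It also shows, by compactness, that the row $\cW$-property gives $\mu>0$. Conversely, if $\mu>0$, the determinant has a constant sign on the connected set $K^n$.

Integrating along a segment and using (F1), we get $f(z)-f(z')=w^\top(z-z')$ for some $w\in K$. So $F_q(x)-F_q(y)=J(w^1,\ldots,w^n)(x-y)$ for suitable $w^k\in K$, and the rest of (iii) follows. For (ii), note that $F_0$ is positively homogeneous, and take $\beta_1=\min_{\|x\|=1}\|F_0(x)\|$ and a Lipschitz constant $\beta_2$ of $f$.
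\end{proof}

The function $\|F_q\|^2$ is not differentiable in general. We therefore replace $f$ by a function with the same zeros and better derivatives.

\begin{definition}\label{def:res}
Let $O=\{z:f(z)\ne0\}$. A function $r:\R^{m+1}\to\R$ is a \emph{regular residual} for $f$, with constant $\kappa\ge1$, if the following hold.
\begin{enumerate}
\item[(A1)] $r$ is positively homogeneous and $\kappa^{-1}|r|\le|f|\le\kappa|r|$.
\item[(A2)] $r$ is differentiable on $O$, and there is a constant $C$ such that each $z\in O$ has a neighbourhood on which $\nabla r$ is Lipschitz continuous with constant $C/|r(z)|$.
\item[(A3)] For each $z\in O$ there are numbers $p_w>0$ ($w\in\cE$) with
$$
\nabla r(z)=\sum_wp_ww,\qquad\kappa^{-1}\le\sum_wp_w\le\kappa,\qquad\sum_wp_w(w^\top z)^2\le\kappa^3r(z)^2.
$$
\end{enumerate}
\end{definition}
Condition (A3) gives every linear piece of $f$ a positive weight, but only a small weight to the pieces whose values are large compared with $|r(z)|$.

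\begin{lemma}\label{lem:min}
For EVLCP, the function
\begin{equation}\label{eq:rmin}
r(z)=\begin{cases}
\Big(\sum_{j=0}^s z_j^{-1}\Big)^{-1},&\text{if all }z_j>0,\\[2mm]
\sum_{j=0}^s\Big(z_j-\sqrt{z_j^2+\|z_-\|^2}\Big),&\text{otherwise},
\end{cases}
\end{equation}
is a regular residual with $\kappa=3(s+1)^2$.
\end{lemma}
\begin{proof}
Clearly $r$ is positively homogeneous and vanishes where $f$ does. Put $d=s+1$. The weights in (A3) are $p_j=\partial r/\partial z_j$.

Let $f(z)>0$. Then $f/d\le r\le f$ and $p_j=(r/z_j)^2$. The numbers $r/z_j$ are positive with sum $1$, so $1/d\le\sum_jp_j\le1$. Also $\sum_jp_jz_j^2=dr^2$. Finally
$$
r\nabla^2r=2\nabla r\nabla r^\top-2\operatorname{diag}\big((r/z_j)^3\big)
$$
is bounded, which gives (A2).

Let $f(z)<0$. Put $u=z_-$, $a=\|u\|>0$ and $c_j=(z_j^2+a^2)^{1/2}$. We have $0<c_j-z_j\le a+2u_j\le3a$ for all $j$, and $c_j-z_j\ge a$ if $z_j<0$. Hence $a\le|r|\le3da$. Together with $|f|\le a\le\sqrt d\,|f|$ this gives (A1). Since $\partial(a^2)/\partial z_j=-2u_j$,
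\begin{equation}\label{eq:pj}
p_j=1-\frac{z_j}{c_j}+\sum_{i=0}^s\frac{u_j}{c_i}.
\end{equation}
Thus $0<p_j\le d+2$ for all $j$, and $p_j>1$ if $z_j<0$. So $1\le\sum_jp_j\le d(d+2)$. If $z_j\le0$, then $p_jz_j^2\le(d+2)a^2$. If $z_j>0$, then
$$
p_jz_j^2=\frac{a^2z_j^2}{c_j(c_j+z_j)}\le a^2.
$$
Therefore $\sum_jp_jz_j^2\le d(d+2)r^2$, and (A3) holds. In each quotient in \eqref{eq:pj}, the numerator and the denominator are Lipschitz functions of $z$, the quotient has modulus at most $1$, and the denominator is at least $a\ge|r|/(3d)$. This gives (A2).
\end{proof}

For NGAVE, fix $\theta\in(0,1)$. For $\tau\in\R$, modify \eqref{eq:tree} as follows:
\begin{equation}\label{eq:H}
H(z,\tau)=h_0,\qquad h_j=z_j+\sum_{i:\,\pa(i)=j}a_i,\qquad a_i=\sqrt{h_i^2+(\theta\tau/m)^2}.
\end{equation}

\begin{lemma}\label{lem:ngave}
For each $z$, the map $\tau\mapsto H(z,\tau)$ is a contraction of $\R$ with ratio $\theta$. Its fixed point $r(z)$ is a regular residual for NGAVE with $\kappa=1/(1-\theta)$.
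\end{lemma}
\begin{proof}
The function $H$ is continuous and positively homogeneous, it is smooth for $\tau\ne0$, and $H(z,0)=f(z)$. Fix $z$ and $\tau\ne0$. Let $\varepsilon_1,\ldots,\varepsilon_m$ be independent random signs with means $\mathbb E\varepsilon_i=h_i/a_i\in(-1,1)$, and let $W\in\cE$ be the random vector given by \eqref{eq:weps}. Each element of $\cE$ has positive probability. By the chain rule, $\partial H/\partial z_j$ is the product of the numbers $h_i/a_i$ over the nodes $i\ne0$ on the path from $j$ to the root. Hence $\nabla_zH=\mathbb EW$.

Substituting $z_j=h_j-\sum_{\pa(i)=j}a_i$ gives
$$
W^\top z-H=\sum_{i=1}^mW_{\pa(i)}(\varepsilon_ih_i-a_i).
$$
Here $|W_{\pa(i)}|=1$ and $\mathbb E(\varepsilon_ih_i-a_i)^2=a_i^2-h_i^2=(\theta\tau/m)^2$. By Minkowski's inequality,
\begin{equation}\label{eq:var}
\big(\mathbb E(W^\top z-H)^2\big)^{1/2}\le\theta|\tau|.
\end{equation}
Euler's identity reads $\tau\,\partial_\tau H=H-\mathbb EW^\top z$, so $|\partial_\tau H|\le\theta$. This proves the contraction property.

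The fixed point is unique, hence positively homogeneous in $z$. It satisfies $|r-f|=|H(z,r)-H(z,0)|\le\theta|r|$. As $1+\theta\le\kappa$, (A1) follows. On $O$ we have $r\ne0$, so the implicit function theorem shows that $r$ is smooth there, with
\begin{equation}\label{eq:gradr}
\nabla r(z)=\frac{\nabla_zH(z,r)}{1-\partial_\tau H(z,r)}.
\end{equation}
Take $\tau=r$ and $p_w=\Pr(W=w)/(1-\partial_\tau H)$. The sum of these weights lies in $[\kappa^{-1},\kappa]$. By \eqref{eq:var} with $H=\tau=r$, we have $\mathbb E(W^\top z)^2\le(1+\theta)^2r^2$. This proves (A3).

Finally, $a_i$ is the Euclidean norm of $(h_i,\theta\tau/m)$. At that point the norm has a gradient of length $1$ and a Hessian of norm $1/a_i\le m/(\theta|\tau|)$. Induction from the leaves to the root shows that $\|\nabla H\|$ and $|\tau|\,\|\nabla^2H\|$ are bounded for $\tau\ne0$. Differentiating \eqref{eq:gradr} now shows that $|r|\,\|\nabla^2r\|$ is bounded on $O$, which gives (A2).
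\end{proof}

Fix a regular residual $r$ and a vector $q$, and define
\begin{equation}\label{eq:g}
R_k(x)=r(G_kx+q^k),\quad V(x)=\Big(\sum_{k=1}^nR_k(x)^2\Big)^{1/2},\quad g(x)=\sum_{k:\,R_k(x)\ne0}R_k(x)\,G_k^\top\nabla r(G_kx+q^k).
\end{equation}
By (A1),
\begin{equation}\label{eq:VF}
\kappa^{-1}V(x)\le\|F_q(x)\|\le\kappa V(x),
\end{equation}
so the zeros of $V$ are exactly the solutions of \eqref{eq:F}.

\begin{lemma}\label{lem:lip}
The function $\frac12V^2$ is differentiable with gradient $g$. Both $V$ and $g$ are Lipschitz continuous on $\R^n$.
\end{lemma}
\begin{proof}
Suppose that a continuous map vanishes outside $O$ and is locally Lipschitz on $O$ with one constant $L$. Then it is $L$-Lipschitz everywhere. This is clear along a segment contained in $O$. On any other segment, compare each endpoint with the nearest point of the segment outside $O$.

By (A1) and (A2), $r$ is continuous and vanishes outside $O$, and by (A3) its gradient is bounded on $O$. So $r$ is Lipschitz continuous. It follows that $\frac12r^2$ has gradient $0$ outside $O$. On $O$ its gradient is $r\nabla r$. This gradient is continuous on $\R^{m+1}$, and by (A2) it is locally Lipschitz on $O$ with one constant. So it is Lipschitz continuous too, and the lemma follows from \eqref{eq:g}.
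\end{proof}

The next theorem, a global Polyak--\L{}ojasiewicz inequality for $\frac12V^2$, is the central estimate.

\begin{theorem}\label{thm:pl}
Assume the row $\cW_0$- and $\cR_0$-properties. Then for every $q$ the set $S(q)$ is nonempty and compact, and there is $\nu>0$ such that
\begin{equation}\label{eq:pl}
\|g(x)\|\ge\nu V(x)\qquad\text{for all }x\in\R^n.
\end{equation}
Under the row $\cW$-property one may take $\nu=\mu/\kappa$ for every $q$.
\end{theorem}
\begin{proof}
Let $x$ satisfy $V=V(x)>0$, and write $R_k=R_k(x)$. If $R_k\ne0$, let $p_{k,w}$ be the weights of (A3) at $G_kx+q^k$. If $R_k=0$, put $p_{k,w}=1/|\cE|$. Then
\begin{equation}\label{eq:gsum}
g(x)=\sum_kR_k\sum_wp_{k,w}G_k^\top w.
\end{equation}

\emph{Step 1: $g(x)\ne0$.} Put $\alpha_k=\sum_wp_{k,w}\ge\kappa^{-1}$ and $w^k=\alpha_k^{-1}\sum_wp_{k,w}w$. Then
$$
g(x)=J(w^1,\ldots,w^n)^\top(\alpha_1R_1,\ldots,\alpha_nR_n)^\top.
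$$
This is nonzero by Lemma~\ref{lem:basic}(i). It also has norm at least $\mu V/\kappa$, which proves the last assertion of the theorem.

When $\mu=0$, small and large values of $V$ need separate arguments. Consider the finitely many affine functions
$$
\ell_{k,w}(y)=w^\top(G_ky+q^k)\qquad(1\le k\le n,\ w\in\cE).
$$
If $R_k\ne0$, Euler's identity for $r$ gives $\sum_wp_{k,w}\ell_{k,w}(x)=R_k$. Hence, by \eqref{eq:gsum}, for every $y\in\R^n$,
\begin{equation}\label{eq:key}
g(x)^\top(x-y)=V^2-\sum_kR_k\sum_wp_{k,w}\,\ell_{k,w}(y).
\end{equation}

\emph{Step 2: small $V$.} For a nonempty set $\mathcal I$ of index pairs $(k,w)$, consider the linear system $\ell_i(y)=0$, $i\in\mathcal I$. If it is inconsistent, then $\max_{i\in\mathcal I}|\ell_i|$ has a positive lower bound on $\R^n$, because the range of an affine map is closed. If it is consistent, the distance to its solution space is at most a constant times $\max_{i\in\mathcal I}|\ell_i|$. There are finitely many sets $\mathcal I$. So there are $\eta,\Gamma>0$, independent of $x$ and $\mathcal I$, with the following property: if $|\ell_i(x)|\le b\le\eta$ for all $i\in\mathcal I$, then some $y$ satisfies
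\begin{equation}\label{eq:y}
\ell_i(y)=0\quad(i\in\mathcal I),\qquad\|x-y\|\le\Gamma b.
\end{equation}
For empty $\mathcal I$ this holds with $y=x$.

Let $L$ be a common Lipschitz constant of the $\ell_i$, and put $\Lambda=2\kappa^3(1+L\Gamma)$. Suppose that $V\le\eta/\Lambda$. Take
$$
b=\Lambda V,\qquad\mathcal I=\{i:|\ell_i(x)|\le b\},
$$
and choose $y$ as in \eqref{eq:y}. For $i\notin\mathcal I$ we have $|\ell_i(x)|>b$, and so
$$
|\ell_i(y)|\le|\ell_i(x)|+L\Gamma b\le\frac{1+L\Gamma}{b}\,\ell_i(x)^2.
$$
For $i\in\mathcal I$ the same final bound holds because $\ell_i(y)=0$. By the last inequality in (A3),
$$
\Big|\sum_kR_k\sum_wp_{k,w}\ell_{k,w}(y)\Big|\le\frac{(1+L\Gamma)\kappa^3}{\Lambda V}\sum_k|R_k|^3\le\frac{V^2}{2}.
$$
Now \eqref{eq:key} and \eqref{eq:y} give $\|g(x)\|\,\Gamma\Lambda V\ge V^2/2$, that is, $\|g(x)\|\ge V/(2\Gamma\Lambda)$.

\emph{Step 3: large $V$.} Take $y=0$ in \eqref{eq:key}. With $C_1=\kappa\sqrt n\max_i|\ell_i(0)|$ we get $g(x)^\top x\ge V^2-C_1V$. By Lemma~\ref{lem:basic}(ii) and \eqref{eq:VF},
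\begin{equation}\label{eq:coercive}
\beta_1\|x\|\le\kappa V(x)+\beta_2\|q\|\qquad\text{for all }x\in\R^n.
\end{equation}
If $V\ge V_1:=\max\{1,2C_1,\beta_2\|q\|\}$, then $g(x)^\top x\ge V^2/2$ and $\|x\|\le(\kappa+1)V/\beta_1$. Hence $\|g(x)\|\ge\beta_1V/(2\kappa+2)$.

\emph{Step 4.} By \eqref{eq:coercive}, the set $\{x:\eta/\Lambda\le V(x)\le V_1\}$ is compact. On it $\|g\|/V$ is continuous, and positive by Step 1. Together with Steps 2 and 3 this proves \eqref{eq:pl}. Again by \eqref{eq:coercive}, $S(q)$ is compact and $V^2$ has a global minimizer. There $g=0$, so $V=0$ by \eqref{eq:pl}. Thus $S(q)\ne\emptyset$.
\end{proof}

We can now state the dynamical model for \eqref{eq:F}:
\begin{equation}\label{eq:model}
\frac{\dd x}{\dd t}=-\rho(x)g(x),\qquad
\rho(x)=\begin{cases}
\dfrac{\rho_1V(x)^{1+\lambda_1}+\rho_2V(x)^{1+\lambda_2}}{\|g(x)\|^2},&\text{if }g(x)\ne0,\\[3mm]
0,&\text{if }g(x)=0.
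\end{cases}
\end{equation}
We establish its basic properties for an arbitrary speed, since a second speed will be used in Theorem~\ref{thm:speed}.

\begin{theorem}\label{thm:exist}
Assume the row $\cW_0$- and $\cR_0$-properties. Let $v:\R^n\to[0,\infty)$ be continuous, zero on $S(q)$, and positive and locally Lipschitz outside $S(q)$. Then the system
\begin{equation}\label{eq:general}
\frac{\dd x}{\dd t}=\begin{cases}-v(x)\,g(x)/\|g(x)\|,&\text{if }x\notin S(q),\\0,&\text{if }x\in S(q),\end{cases}
\end{equation}
satisfies conditions (i) and (ii) of Definition~\ref{def:solve}. The trajectory from $x_0$ has length at most $V(x_0)/\nu$, and outside $S(q)$ it satisfies
\begin{equation}\label{eq:Vdot}
\frac{\dd V(x)}{\dd t}=-\frac{v(x)\|g(x)\|}{V(x)}\le-\nu\,v(x).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:pl} the right-hand side of \eqref{eq:general} is well defined. By Lemma~\ref{lem:lip} it is locally Lipschitz outside $S(q)$. Its norm is $v$, so it is continuous on $\R^n$ and vanishes exactly on $S(q)$. Since $\nabla V=g/V$ outside $S(q)$, we obtain \eqref{eq:Vdot}.

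Along any solution, $\frac12V^2$ has derivative $-v\|g\|\le0$. So a solution that meets $S(q)$ stays there and is constant from then on. Up to that moment it is unique, by local Lipschitz continuity.

For existence, let $x_0\notin S(q)$, and let $[0,t_*)$ be the maximal interval of existence within the open set $\R^n\setminus S(q)$. As $\|\dd x/\dd t\|=v$, integrating \eqref{eq:Vdot} bounds the length of this arc by $V(x_0)/\nu$. If $t_*<\infty$, the arc therefore has a limit, which lies in $S(q)$ by maximality. Extending it by this constant value gives a solution on $[0,\infty)$.

Finally, let $x_*\in S(q)$, and let $L_V$ be a Lipschitz constant of $V$. For all $t\ge0$,
$$
\|x(t;x_0)-x_*\|\le\|x_0-x_*\|+V(x_0)/\nu\le(1+L_V/\nu)\|x_0-x_*\|.
$$
So $x_*$ is Lyapunov stable.
\end{proof}

Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that the matrices of EVLCP \eqref{eq:evlcp} or of NGAVE \eqref{eq:ngave} have the row $\cW_0$- and $\cR_0$-properties. Then, for every choice of the constant vectors, the model \eqref{eq:model} solves the problem in fixed time. Its settling time is
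\begin{equation}\label{eq:T}
T(x_0)=\int_0^{V(x_0)}\frac{\dd u}{\omega(u)},
\end{equation}
and $\sup_{x_0}T(x_0)$ equals the data-independent number $T_{\max}$ in \eqref{eq:tmax}. In particular, whenever the solution is unique, it is globally fixed-time stable.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:pl}, the model is \eqref{eq:general} with $v=V\omega(V)/\|g\|$ outside $S(q)$. There $v$ is positive and locally Lipschitz. By \eqref{eq:pl}, $v\le\omega(V)/\nu$, so $v$ extends continuously by zero to $S(q)$. Hence Theorem~\ref{thm:exist} applies, and \eqref{eq:Vdot} becomes
$$
\frac{\dd V}{\dd t}=-\omega(V).
$$
Thus $\int_0^{V(x(t;x_0))}\dd u/\omega(u)$ decreases at unit rate as long as it is positive. It vanishes for the first time at the value in \eqref{eq:T}, and the trajectory then rests at a solution. Since $V$ is unbounded by \eqref{eq:coercive}, the supremum is $T_{\max}$.
\end{proof}

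Next we show that no other system, however it is constructed from the data, works for a larger class of matrices.

\begin{theorem}\label{thm:converse}
For EVLCP and for NGAVE, the following statements about the matrices are equivalent.
\begin{enumerate}
\item[(i)] They have the row $\cW_0$- and $\cR_0$-properties.
\item[(ii)] For every $q$, the model \eqref{eq:model} solves the problem in fixed time.
\item[(iii)] For every $q$, some system \eqref{eq:de} solves the problem.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is trivial. Assume (iii). By Lemma~\ref{lem:retract}, every $S(q)$ is nonempty and contractible.

\emph{Step 1: the $\cR_0$-property.} Let $N=n(m+1)\ge2$, and put
$$
\cM=\{(x,q)\in\R^n\times\R^N:F_q(x)=0\},\quad U=\{(x,q)\in\cM:q\ne0\},\quad\Sigma=\{q:\|q\|_\infty=1\}.
$$
We first show that $H_{N-1}(U)\ne0$. By (F1), $\cM$ is a finite union of polyhedral cones $C_i$. So $S(q)$ is the union of the convex polyhedra $C_i(q)=\{x:(x,q)\in C_i\}$. Apply Lemma~\ref{lem:top}(i) to each intersection of these polyhedra. We obtain a cube $Q\subset\R^n$ such that, for every $q\in\Sigma$, every nonempty intersection of sets $C_i(q)$ meets $Q$. The families $\{C_i(q)\}$ and $\{C_i(q)\cap Q\}$ then have the same nerve. By Lemma~\ref{lem:top}(ii), $S(q)\cap Q$ is nonempty and contractible for each $q\in\Sigma$.

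These sets are the fibres of the projection of the compact polyhedron $Y=\cM\cap(Q\times\Sigma)$ onto $\Sigma$. By Lemma~\ref{lem:top}(iii), the projection maps $H_{N-1}(Y)$ onto $H_{N-1}(\Sigma)\ne0$. It is the composition of the inclusion $Y\subset U$ with the map $(x,q)\mapsto q/\|q\|_\infty$. Therefore $H_{N-1}(U)\ne0$.

On the other hand, let $e^\perp\subset\R^{m+1}$ be the orthogonal complement of the vector $e$ in (F2). On the $N$-dimensional space $\R^n\times(e^\perp)^n$ define
$$
\Theta(x,u^1,\ldots,u^n)=(x,q),\qquad q^k=u^k-f(G_kx+u^k)\,e.
$$
By (F2), $\Theta$ is a positively homogeneous homeomorphism onto $\cM$; its inverse projects each $q^k$ onto $e^\perp$. So $\Theta^{-1}(U)$ is an open cone without the origin, and it is homotopy equivalent to its intersection with the unit sphere. If $S(0)$ contained a unit vector $\bar x$, this intersection would omit $(\bar x,0,\ldots,0)$. Lemma~\ref{lem:top}(iv) would then give $H_{N-1}(U)=0$, a contradiction. Since $S(0)$ is a cone, $S(0)=\{0\}$.

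\emph{Step 2: the row $\cW_0$-property.} Let $\chi$ be the Brouwer degree of $F_0$ on a ball about the origin, with respect to the value $0$. By Step 1 it does not depend on the ball. By Lemma~\ref{lem:basic}(ii), the homotopy $F_{tq}$, $0\le t\le1$, has no zeros on large spheres. So every $F_q$ has degree $\chi$ on large balls.

Let $J=J(w^1,\ldots,w^n)$ be a representative. Choose $z^k$ in the interior of $P_{w^k}$ and put $q^k=z^k-f(z^k)e$. By (F1) and (F2),
\begin{equation}\label{eq:local}
F_q(x)=Jx\qquad\text{for all $x$ near }0.
\end{equation}
If $\det J\ne0$, then $0$ is an isolated point of the connected set $S(q)$. So $S(q)=\{0\}$, and $\operatorname{sign}\det J=\chi$. Hence all nonzero determinants of representatives have the same sign.

Finally, given $y\in\R^n$, the choice $q^k=-y_{(k)}e$ yields $F_q=F_0-y$. So $F_0$ is surjective. Its range lies in the union of the ranges of the finitely many representatives, and therefore one of them is nonsingular.
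\end{proof}

As a by-product we obtain the exact condition for unique solvability. For EVLCP the first assertion below is due to \cite{gosz1994}.

\begin{corollary}\label{cor:unique}
Problem \eqref{eq:F} has a unique solution for every $q$ if and only if the row $\cW$-property holds. For NGAVE this property is equivalent to the implication
\begin{equation}\label{eq:iff}
|B_0x|\le\sum_{j=1}^m|B_jx|\quad\Longrightarrow\quad x=0,
\end{equation}
and it gives the error bound $\|x-x_*\|\le\|\varphi_s(x)\|/\mu$.
\end{corollary}
\begin{proof}
Under the row $\cW$-property, Lemma~\ref{lem:basic}(iii) and Theorem~\ref{thm:pl} give existence, uniqueness and the error bound. Conversely, let every $S(q)$ be a single point $x_*$. The system $\dd x/\dd t=x_*-x$ solves the problem, so the row $\cW_0$-property holds by Theorem~\ref{thm:converse}. By \eqref{eq:local}, no representative is singular. For NGAVE, a vector $x$ satisfies the inequality in \eqref{eq:iff} exactly when $(B_0+\sum_jD_jB_j)x=0$ for some diagonal matrices $D_j$ with entries in $[-1,1]$. So \eqref{eq:iff} means $\mu>0$.
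\end{proof}

By \eqref{eq:mudelta} and Lemma~\ref{lem:basic}(iii), condition \eqref{eq:old} implies the row $\cW$-property, which in turn implies the hypothesis of Theorem~\ref{thm:main}. Section~\ref{sec:ex} shows that both implications are strict. The conditions imposed on EVLCP in \cite{wlcyh2025} guarantee a unique solution for all $q$, so they are covered too, by Corollary~\ref{cor:unique}. It remains to compare the settling-time bounds at equal speed.

\begin{theorem}\label{thm:speed}
Let NGAVE satisfy \eqref{eq:iff}, let $\sigma=\sigma_{\min}(B_0)$, and use the residual of Lemma~\ref{lem:ngave}. Give \eqref{eq:general} the speed $v(x)=\omega(\gamma\|B_0^\top\varphi_s(x)\|)$ of the model in \cite{wlcyh2025}. Then the solution is globally fixed-time stable, and
\begin{equation}\label{eq:speed}
T(x_0)\le\widehat T:=\frac{T_{\max}}{(1-\theta)^2\,\gamma\sigma\mu}\qquad\text{for all }x_0\in\R^n.
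\end{equation}
If \eqref{eq:old} holds and $\theta\le1/4$, then $\widehat T<(\delta/\sigma)\,T_{\rm W}\le T_{\rm W}$.
\end{theorem}
\begin{proof}
Since $\sigma\ge\mu>0$, the speed $v$ satisfies the assumptions of Theorem~\ref{thm:exist}. Put $u=\gamma\sigma V/\kappa$. By \eqref{eq:VF}, $v\ge\omega(u)$. So \eqref{eq:Vdot} with $\nu=\mu/\kappa$ gives
$$
\frac{\dd u}{\dd t}\le-\frac{\gamma\sigma\mu}{\kappa^2}\,\omega(u)
$$
as long as $u>0$. Integration yields \eqref{eq:speed}.

Now assume \eqref{eq:old} and $\theta\le1/4$. Then $(1-\theta)^{-2}<2$ and $\mu\ge\delta>0$. By \eqref{eq:split} with $u_0=\gamma\sigma\delta$,
$$
\widehat T<\frac{2}{(1-\lambda_1)\rho_1(\gamma\sigma\delta)^{\lambda_1}}+\frac{2}{(\lambda_2-1)\rho_2(\gamma\sigma\delta)^{\lambda_2}}.
$$
The ratios of these two terms to the corresponding terms of \eqref{eq:told} are
$$
\frac{2^{(\lambda_1-1)/2}\,\delta}{\|B_0\|^{1-\lambda_1}\sigma^{\lambda_1}}\qquad\text{and}\qquad2^{(1-\lambda_2)/2}\Big(\frac\delta\sigma\Big)^{\lambda_2}.
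$$
Both are at most $\delta/\sigma$, because $\delta\le\sigma\le\|B_0\|$.
\end{proof}

\begin{remark}
One evaluation of \eqref{eq:model} needs one product with each $A_j$ and one with each $A_j^\top$. No linear system is solved, and $\mu$ and $\nu$ need not be known. For EVLCP the remaining work is $O(ns)$ arithmetic operations and square roots. For NGAVE one must also solve $n$ independent scalar equations $r=H(z,r)$, each a contraction with the freely chosen ratio $\theta$. This extra work has no counterpart in \cite{wlcyh2025}. Although \eqref{eq:H} is a smoothing formula, it causes no approximation error, by \eqref{eq:VF}.
\end{remark}

\begin{remark}
The equation $Ax-B|x|=c$ with square matrices is equivalent to $Ax-By-c=0$, $|x|-y=0$. This is an NGAVE with $s=1$ in the unknown $(x,y)$. It has the row $\cW$-property exactly when $A-BD$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$. By \cite[Theorem 3.2]{wush2021}, this is equivalent to unique solvability for every $c$. Theorem~\ref{thm:main} thus gives an inverse-free fixed-time stable model for all such equations, whereas \cite{lcych2025} requires $\sigma_{\min}(A)>\|B\|$.
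\end{remark}

\section{Examples}\label{sec:ex}
The three examples of this section are worked out exactly and involve no numerical integration. We take $\lambda_1=1/2$, $\lambda_2=3/2$ and $\rho_1=\rho_2=\pi$. Then $T_{\max}=1$, and \eqref{eq:T} reads $T(x_0)=\frac2\pi\arctan\sqrt{V(x_0)}$.

\begin{exam}\label{ex:1}
Consider NGAVE with $s=1$ and
$$
B_0=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B_1=\begin{bmatrix}0&4\\0&0\end{bmatrix},\qquad b_0=b_1=\begin{bmatrix}-1\\0\end{bmatrix}.
$$
Every representative has determinant $1$, and the unique solution is $x_*=0$. The model \eqref{eq:model} reaches it before time $1$ from every initial point. Condition \eqref{eq:old} fails. For $x_{(2)}<1/4$ we have
$$
-B_0^\top\varphi_1(x)=\begin{bmatrix}-1&3\\-1&2\end{bmatrix}x,
$$
and this matrix has the eigenvalues $(1\pm\mathrm i\sqrt3)/2$. So some positive definite quadratic form increases along this vector field in a punctured neighbourhood of $0$, and hence along every positive multiple of it. Consequently the model of \cite{wlcyh2025} converges to $x_*$ from no initial point other than $x_*$, whatever its parameters are.
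\end{exam}

\begin{exam}
Consider EVLCP with $s=1$, $A_0=I$, $q_0=0$ and
$$
A_1=\begin{bmatrix}1&1&0\\1&1&0\\-1&1&1\end{bmatrix},\qquad q_1=\begin{bmatrix}-1\\-1\\0\end{bmatrix}.
$$
The determinants of the representatives are $1$ and the principal minors of $A_1$, which equal $0$ or $1$. For $q=0$, the first two equations force $x_{(1)}=x_{(2)}=0$, and the third then gives $x_{(3)}=0$. So the row $\cW_0$- and $\cR_0$-properties hold. For the given $q$,
$$
S(q)=\big\{(a,\ 1-a,\ \max\{0,2a-1\})^\top:0\le a\le1\big\},
$$
which is infinite and not convex. Every trajectory of \eqref{eq:model} stops at a point of this set before time $1$.
\end{exam}

\begin{exam}
Let $n=s=1$ and $\varphi_1(x)=x+|(1-\delta)x|$ with $0<\delta<1$. Then $\sigma=1$ and $\mu=\delta$. For $x<0$ the speed in Theorem~\ref{thm:speed} is $\omega(\gamma\delta|x|)$. Any system with this speed needs at least the time
$$
\int_0^{|x_0|}\frac{\dd y}{\omega(\gamma\delta y)}
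$$
to move from $x_0<0$ to $0$. This tends to $T_{\max}/(\gamma\delta)$ as $x_0\to-\infty$. So \eqref{eq:speed} is sharp up to the factor $(1-\theta)^{-2}$, which can be taken arbitrarily close to $1$. As $\delta\to0$, the bound $\widehat T$ grows like $\delta^{-1}$, while $T_{\rm W}$ grows like $\delta^{-3}$.
\end{exam}

\section{Conclusions}\label{sec:con}
For EVLCP and NGAVE, the row $\cW_0$- and $\cR_0$-properties are exactly what is needed for a continuous autonomous system on $\R^n$ to solve the problem for all constant vectors. Whenever they hold, the inverse-free model \eqref{eq:model} does so within a time chosen in advance. At equal speed, the settling-time bound of \cite{wlcyh2025} is improved to one of sharp order. Individual instances outside this matrix class may still admit fixed-time stable models, and we do not characterize them. The behaviour of \eqref{eq:model} under numerical integration also remains to be studied.

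\end{document}
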